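# Selfish Route Adjustment with Mixed Autonomy Can Be Arbitrarily Worse Than Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazar, Coogan and Pedarsani bounded the equilibrium delay on roads shared by human-driven and autonomous vehicles. For delay functions of fixed degree $\sigma$, it is $O(k^\sigma)$ times the minimum, where $k$ bounds the ratio of the two headways. With one vehicle type, such guarantees also hold in the long run for drivers who adjust their routes in continuous time. We show that this extension fails in mixed autonomy.

For every $k>1$, $\sigma\ge1$ and $M\ge2$, we construct a network with several origin-destination pairs and $O(\log M)$ roads in which every equilibrium is within a factor $1+1/M$ of optimal. Under the Smith dynamic, from every initial routing outside a narrow explicit set, total delay eventually stays above $M$ times the minimum. The number of roads is optimal up to a constant factor. Any two distinct headway ratios suffice, and so does a single ratio other than one if autonomous vehicles platoon only behind each other. In the remaining cases the dynamic converges.

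For the best-response dynamic, with $\sigma$ fixed and either type allowed the longer headway, the worst recurring delay is $\Theta(k^{\sigma+\sigma/(\sigma+1)})$ times the minimum.

## I. INTRODUCTION

Autonomous vehicles can form platoons, so they may use less road space than human-driven vehicles. Lazar, Coogan and Pedarsani [1] model this effect and bound the Price of Anarchy (PoA), the worst ratio of equilibrium delay to minimum delay. If the two headways differ by a factor of at most $k$ and delays have degree at most $\sigma$, they prove
$$\mathrm{PoA}\le \frac{k^\sigma}{1-\xi(\sigma)},\qquad \xi(\sigma)=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}. \tag{1}$$
They also show that the order $k^\sigma$ is correct.

A planner would like to read (1) as a guarantee on the traffic that selfish drivers actually produce. With one vehicle type this is justified: a potential function makes the standard continuous-time adjustment processes converge to equilibrium. As [1] observes, mixed autonomy has no potential in general. One might still hope that, for $k$ close to one, any persistent fluctuations cost little. We show that they can cost arbitrarily much.

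**Motivating Example.** Commuters choose among a freeway with delay $3$, a grid of many parallel paths with delay $L\gg3$, and a small side street. No equilibrium uses the grid. Now suppose that other traffic alternately clears and jams the side street. When it is clear, it draws commuters off the freeway. When it jams, they leave for any faster path, and almost all faster paths lie in the grid. They return to the freeway slowly, because it is only one path among many. If the alternation is rapid, most commuters accumulate in the grid.

The main work of this paper is to show that an arbitrarily small difference in headways can sustain this alternation forever, with constant demand and no outside forcing. Our contributions are as follows.

1. We identify exactly which combinations of capacity models and headway ratios allow unbounded long-run inefficiency under the Smith dynamic, in networks with several origin-destination pairs (Proposition 1 and Theorem 3). With the same headways on every road and $k>1$, the first capacity model of [1] always converges and the second allows unbounded inefficiency.
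2. For fixed $k>1$ and $\sigma$, we show that the worst time-averaged inefficiency of this dynamic is exponential in the number of roads (Theorems 1 and 3).
3. For the best-response dynamic and fixed $\sigma$, we show that the worst recurring delay over the cost class of [1] has order $k^{\sigma+\sigma/(\sigma+1)}$ (Theorems 2 and 4). The worst time average has this order up to a factor $\log k$, so it also exceeds (1) for large $k$.

The lemmas are proved in the appendix.

## II. RELATED WORK

### A. Congestion Games and Route Adjustment

Smith [2] introduced his route-swapping dynamic and proved convergence for monotone costs. The best-response dynamic is due to Gilboa and Matsui [3], and Sandholm [4] treats convergence in potential games.

The closest antecedent of our motivating example is the work of Hofbauer and Sandholm [5]. They show that cycling can keep a strictly dominated strategy in use under a class of dynamics that includes Smith's. They choose payoffs freely, and their dominated strategy is a slightly worse copy of another. Here the payoffs must come from road delays that both vehicle types experience equally, and the dominated paths are worse by an arbitrary factor. Our best-response orbit is a Shapley polygon, as studied in [6].

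### B. Multiclass Traffic

Instability is known to occur with asymmetric interactions [7] and with class-specific delay functions [8]. Our concern is how much delay it can cause.

### C. Price of Anarchy

Goemans, Mirrokni and Vetta [9] proposed measuring the cost of nonconvergent play in finite games. Roughgarden [10] showed that PoA bounds proved by smoothness extend to no-regret play. Chotibut *et al.* [11] and Piliouras *et al.* [12] study instability and inefficiency of discrete-time learning in routing games. Our dynamics run in continuous time, and the effect disappears when the two headways are equal.

### D. Autonomy

Lazar and Pedarsani [13] extend the affine equilibrium bounds to more vehicle types. Mehr and Horowitz [14] reduce the first capacity model with a common headway ratio to single-type traffic. Proposition 1 combines their reduction with the classical potential argument. We know of no earlier bounds on the long-run delay of either dynamic in mixed autonomy outside that case.

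## III. NETWORK MODEL

We use the model of [1]. A directed network, possibly with parallel roads, carries nonatomic demand. A *population* is the demand of one vehicle type between one origin and one destination, and it may use any simple path between them. A routing $z$ specifies path flows $\phi_P$. These induce human-driven flow $x_i$, autonomous flow $y_i$ and total flow $f_i=x_i+y_i$ on road $i$.

### A. Capacity Models

A platooned vehicle occupies space $\bar h_i$, and any other vehicle occupies $h_i$. The *headway ratio* is $r_i=\bar h_i/h_i$. Let $\alpha=y_i/f_i$. In model 1, autonomous vehicles platoon behind anyone, so a fraction $\alpha$ of vehicles is platooned. In model 2, they platoon only behind each other, and the fraction is $\alpha^2$.

Define the *load* as total flow times average occupied space, measured in units of the smaller headway:
$$\ell(x,y)=\frac{x+ry}{\min(1,r)}\quad\text{(model 1)},\qquad \ell(x,y)=\frac{x+y-(1-r)\frac{y^2}{x+y}}{\min(1,r)}\quad\text{(model 2)},$$
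with $\ell(0,0)=0$.

**Definition 1.** A *technology* is a capacity model together with a headway ratio. A set of technologies is *uniform* if all its members have the same linear load. Equivalently, either all use model 1 with a common ratio, or all have ratio one.

For any $k>1$, model 1 with ratios $1$ and $1/k$ is nonuniform. So is model 2 with the single ratio $1/k$. In both examples, autonomous vehicles never need more space than human-driven ones.

### B. Delay Model

In this notation the delay function of [1] is
$$c_i=t_i+A_i\,\ell_i(x_i,y_i)^{\sigma_i},\qquad \sigma_i\ge1 .$$
The parameter ranges in [1] allow any $t_i>0$ and $A_i\ge0$, and also $t_i=A_i=0$. The class $\mathcal C_{k,\sigma}$ consists of the networks with $1/k\le r_i\le k$ and $\sigma_i\le\sigma$ on all roads, under either capacity model. In this class,
$$f_i\le\ell_i\le kf_i. \tag{2}$$

The delay $c_P$ of a path is the sum of its road delays. The social cost is $C(z)=\sum_i f_ic_i$. Stars refer to an optimal routing $z^*$, whose cost is $C^*$. A Wardrop equilibrium is a routing that uses only shortest paths.

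### C. Adjustment Models

Write $[u]_+=\max(u,0)$. Under the *Smith dynamic*, drivers switch to each faster path at a rate equal to the time saved:
$$\dot\phi_P=\sum_{Q}\phi_Q[c_Q-c_P]_+-\phi_P\sum_Q[c_P-c_Q]_+ . \tag{3}$$
The sums range over the paths of the same population. The right side is Lipschitz, so each initial routing has a unique solution.

Under the *best-response dynamic*, drivers revise at unit rate and choose a shortest path. A solution is an absolutely continuous trajectory satisfying
$$\dot z=b-z \tag{4}$$
almost everywhere, where $b(t)$ is a feasible routing that uses only paths that are shortest at $z(t)$.

## IV. BOUNDING THE LONG-RUN DELAY

We begin with the case in which (1) carries over to the Smith dynamic.

**Proposition 1.** *If the technologies of a network form a uniform set, every solution of (3) converges to the set of Wardrop equilibria.*

*Proof.* Each delay has the form $\tilde c_i(x_i+ry_i)$ with a common $r$. Let $\Phi=\sum_i\int_0^{x_i+ry_i}\tilde c_i$. A human-driven population contributes $-\sum_{P,Q}\phi_P[c_P-c_Q]_+^2$ to $\dot\Phi$, and an autonomous population contributes $r$ times this expression. Thus $\dot\Phi\le0$, with equality only at equilibria. LaSalle's principle completes the proof. ∎

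In general, there is a bound that depends on the number of paths.

**Theorem 1.** *Consider a network in $\mathcal C_{k,\sigma}$ in which each population has at most $N$ paths. Every solution of (3) satisfies*
$$\limsup_{T\to\infty}\frac1T\int_0^TC(z(t))\,dt\le(2N)^{\sigma+1}k^\sigma C^*.$$

*Proof.* For a population with demand $d>0$, (3) gives $\dot\phi_P\ge\sum_Q\phi_Qc_Q-Ndc_P$. Multiply by $\phi_P^*/d$ and sum over all paths and populations. This yields
$$C(z)\le N\sum_if_i^*c_i(z)+\dot V$$
for a bounded function $V(t)$.

On each road, either $f_i^*\le f_i/(2N)$, or (2) gives $\ell_i\le2Nk\ell_i^*$ and hence $c_i(z)\le(2Nk)^\sigma c_i(z^*)$. Therefore
$$N\sum_if_i^*c_i(z)\le \tfrac12C(z)+N(2Nk)^\sigma C^*.$$
Averaging over time proves the claim. ∎

For the best-response dynamic, the size of the network does not enter. Let $p=\sigma/(\sigma+1)$.

**Theorem 2.** *There is a constant $K_\sigma$ such that every solution of (4), on every network in $\mathcal C_{k,\sigma}$, satisfies*
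$$\limsup_{t\to\infty}C(z(t))\le K_\sigma\,k^{\sigma+p}\,C^*.$$

*Proof.* We construct a substitute for the potential. On road $i$, let $u_i$ be the flow of the type with the larger headway (either type if $r_i=1$), and set $S_i=f_i^{\sigma_i+1}+u_i\ell_i^{\sigma_i}$.

**Lemma 1.** *The function $S_i$ is continuously differentiable and homogeneous of degree $\sigma_i+1$. Both of its partial derivatives are at most $3(\sigma_i+1)\ell_i^{\sigma_i}$. Moreover, $\ell_i^{\sigma_i+1}\le2^{\sigma_i+1}kS_i$.*

Put $p_i=\sigma_i/(\sigma_i+1)$, so that $\ell_i^{\sigma_i}\le2^{\sigma_i}(kS_i)^{p_i}$. Since $f_i\le S_i^{1-p_i}$,
$$f_i\ell_i^{\sigma_i}\le2^\sigma k^pS_i. \tag{5}$$
For $X\ge0$ we have $XS_i^{p_i}\le S_i/6+6^{\sigma_i}X^{\sigma_i+1}$, as one sees by comparing $6X$ with $S_i^{1-p_i}$. Taking $X=2^{\sigma_i}k^{p_i}f_i^*$ and using (2) gives
$$f_i^*\ell_i^{\sigma_i}\le S_i/6+Kk^\sigma f_i^*(\ell_i^*)^{\sigma_i},\qquad K=6^\sigma2^{\sigma(\sigma+1)}. \tag{6}$$

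Define
$$\Psi=\sum_i\Big(3t_if_i+\frac{A_iS_i}{\sigma_i+1}\Big).$$
By Lemma 1, its partial derivatives in $x_i$ and $y_i$ are at most $3c_i(z)$. Since $b$ uses shortest paths, $\langle\nabla\Psi,b\rangle\le3\sum_if_i^*c_i(z)$. Euler's identity and (6) then give
$$\dot\Psi\le3\sum_if_i^*c_i(z)-\sum_i(3t_if_i+A_iS_i)\le3Kk^\sigma C^*-\Psi .$$
Hence $\limsup\Psi\le3Kk^\sigma C^*$. Finally, (5) gives $C\le(\sigma+1)2^\sigma k^p\Psi$. ∎

## V. ESTABLISHING LOWER BOUNDS BY EXAMPLE

Our main result is a strong converse to Proposition 1.

**Theorem 3.** *Fix a nonuniform set $\mathcal T$ of technologies, $\sigma\ge1$ and $\delta\in(0,1/4]$. For every $M\ge2$ there is an acyclic network with $O(1)$ origin-destination pairs and $O(\log M)$ roads that has the following properties.*

*(a) Each road has a technology in $\mathcal T$, and its delay is constant or has degree $\sigma$. Autonomous vehicles make up at most a fraction $1/M$ of the demand.*

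*(b) Every Wardrop equilibrium costs at most $(1+1/M)C^*$.*

*(c) Two designated populations each have their paths divided into two groups. Suppose that, for at least one of these populations, the initial shares of its two groups differ by at least $\delta$. Then the solution of (3) satisfies*
$$C(z(t))\ge MC^*\quad\text{for all sufficiently large }t.$$
*Some such initial routings cost at most $(1+1/M)C^*$.*

*The implied constants depend only on $\mathcal T$, $\sigma$ and $\delta$.*

Some initial routings must be excluded, because equilibria are rest points. The next theorem matches Theorem 2.

**Theorem 4.** *For each $\sigma\ge1$ there is $\kappa_\sigma>0$ with the following property. For every $k\ge e^3$, some network in $\mathcal C_{k,\sigma}$ has a solution of (4) with*
$$\limsup_{t\to\infty}C(z(t))\ge\kappa_\sigma k^{\sigma+p}C^*,\qquad \liminf_{T\to\infty}\frac1T\int_0^TC(z(t))\,dt\ge\frac{\kappa_\sigma k^{\sigma+p}}{\ln k}\,C^*.$$
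*The network uses model 1, has a fixed number of roads, and has headway ratios on both sides of one.*

Both proofs use the same building blocks.

### A. Corridor Networks

Start with vertex-disjoint directed paths, called *corridors*. Give each population its own origin and destination and a list of *options*. An option is a contiguous stretch of a corridor, and a population has at most one option per corridor.

For each option, add an on-ramp from the origin to the start of the stretch, and a zero-delay off-ramp from its end to the destination. The on-ramp consists of a constant-delay road followed by $j\ge0$ successive pairs of parallel zero-delay roads. We call $2^j$ the *multiplicity* of the option.

A path can leave a corridor only through an off-ramp, which ends at a destination. The paths available to a population are therefore exactly the copies of its options, and copies of one option have equal delay. Under (3), flow moves from option $P$ to option $Q$ at rate
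$$(\text{flow on }P)\cdot(\text{multiplicity of }Q)\cdot[c_P-c_Q]_+ . \tag{7}$$

### B. An Oscillator

Fix an integer $n\ge1$ and real numbers $q>0$, $\Lambda\ge1$ and $a\in(0,1)$. Let $m=2n+5$ and $H=n+2$. A *segment of weight $w$* is a stretch whose *nominal* delay is
$$\text{constant}+(m+1)\Lambda\,(x+wy/q). \tag{8}$$
We will realize (8) approximately for Theorem 3 and exactly for Theorem 4. All weights lie in $[n,n+1]$, so they are nearly equal in ratio when $n$ is large.

There are three autonomous populations $j=1,2,3$, each with demand $2q$. The options of population $j$ are two entire corridors $(j,+)$ and $(j,-)$. Write its flows as $q(1\pm s_j)$, where $s_j\in[-1,1]$. Define
$$g_1=as_1-s_2,\qquad g_2=g_3=s_1+as_2,$$
and write $g_j=\beta_{j1}s_1+\beta_{j2}s_2$.

The six corridors are made of $3m$ segments, divided into three *pools*. Pool $j$ consists of:

- $n$ segments of weight $n+1$ on $(j,+)$, and $n+1$ segments of weight $n$ on $(j,-)$;
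- for each $l=1,2$, one segment of weight $n+[\beta_{jl}]_+$ on $(l,+)$ and one of weight $n+[-\beta_{jl}]_+$ on $(l,-)$.

For a segment $e$ on $(l,\pm)$, let $u_e=\pm w_es_l$. The contributions of the first group cancel, so
$$\sum_{e\in\text{pool }j}u_e=g_j. \tag{9}$$

Each pool also has a *hub*, which is one more segment, of weight $n$, on a corridor of its own. For each of the $m$ segments $e$ in the pool, a *local* human-driven population of demand $2H$ chooses between $e$ and the hub. Write its flows as $H+v_e$ on $e$ and $H-v_e$ on the hub. Choose the ramp delays so that, for each of these populations, the two options have equal nominal delay at $s=0$, $v=0$.

The nominal delay difference seen by local population $e$, in units of $(m+1)\Lambda$, is
$$\Delta_e=v_e+u_e+\sum_{e'\text{ in the pool of }e}v_{e'} .$$
By (9), all these differences vanish at
$$\hat v_e(s)=\frac{g_j}{m+1}-u_e\qquad(e\in\text{pool }j). \tag{10}$$
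The map $\hat v$ is linear, and $|\hat v_e|\le H$ on $[-1,1]^3$.

Let $\Lambda G_j$ be the delay of option $(j,-)$ minus that of option $(j,+)$. At $v=\hat v(s)$, the nominal delay of every segment of pool $j$ exceeds its value at $s=0$, $v=0$ by $\Lambda g_j$. Corridor $(j,-)$ has one more segment of pool $j$ than $(j,+)$ has, and equally many from each other pool. Thus, with nominal delays,
$$v=\hat v(s)\quad\Longrightarrow\quad G_j=g_j . \tag{11}$$
By balancing their own delays, the human drivers create a rotating incentive for populations 1 and 2.

Finally, append one road, the *side street*, to corridor $(3,+)$, and denote its delay by $c_S$. It belongs to the option of population 3, but we leave it out of $G_3$ and out of the choice of ramp delays. The advantage of $(3,+)$ over $(3,-)$ is therefore $\Lambda G_3-c_S$.

### C. The Smith Dynamic

*Proof of Theorem 3.* We first realize the segments with the available technologies.

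**Lemma 2.** *There are $n$ and $q$, depending only on $\mathcal T$, with the following property. For every $\eta\in(0,1]$ and $\Lambda\ge1$, each segment can be built from two roads of the kind allowed in (a), carrying additional populations that have a single path. At every routing, its delay is within $(m+1)\Lambda\eta$ of (8), where $x$ and $y$ exclude the additional traffic. The additional demand is $O(1)$ and the delay is $O(\Lambda)$, with constants depending only on $\mathcal T$, $\sigma$ and $\eta$.*

*The network.* Take $a=1/2$. The constant $\eta$ will be fixed in Lemma 3. Let $L$ be a power of two that exceeds a sufficiently large constant. Give the side street any technology in $\mathcal T$, with load $\ell$ and ratio $r$, and put $k=\max(r,1/r)$. Set
$$c_S=1+(L\ell/q)^\sigma,\qquad\Lambda=100\big(1+(3kL)^\sigma\big),\qquad D=L\Lambda .$$
Add a population of human-driven *commuters* with demand $D$ and three options:

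| Option | Flow | Delay | Multiplicity |
|---|---|---|---|
| freeway | $x_F$ | $3$ | $1$ |
| side street | $x_S$ | $c_S$ | $L^2$ |
| grid | $x_G$ | $L$ | $R^2$ |

Here $R\ge\Lambda L^2$ is a power of two, chosen last. The options of populations 1 and 2 have multiplicity $R$, those of population 3 have multiplicity $RL$, and those of the local populations have multiplicity $R^2$.

*Equilibrium and optimal costs.* By (2), and because population 3 has demand $2q$,
$$x_S\ge q\ \Rightarrow\ c_S\ge L+1,\qquad\quad x_S\le q\ \Rightarrow\ c_S\le\Lambda/100. \tag{12}$$
In any routing, all but at most $q$ units of commuters have delay at least $3$. Hence $C^*\ge3(D-q)$.

At an equilibrium, and also whenever all commuters take the freeway, commuters have delay at most $3$ and $x_S\le q$. All other traffic then has total delay $O(\Lambda)$. These routings cost at most
$$3D+O(\Lambda)\le(1+O(1/L))\,C^*. \tag{13}$$
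In particular, $C^*\le4D$.

*The oscillation.* Rescale time so that all rates in (7) are multiplied by $\nu=1/(R\Lambda)$. Then
$$\dot s_j=G_j-s_j|G_j|\quad(j=1,2),\qquad \dot s_3=L\big(\tilde G-s_3|\tilde G|\big), \tag{14}$$
where $\tilde G=G_3-c_S/\Lambda$. Populations 1 and 2 are the designated ones. With $\varrho=\sqrt{s_1^2+s_2^2}$, the hypothesis of (c) gives $\varrho(0)\ge\delta$.

**Lemma 3.** *One can choose $\eta$, depending only on $n$ and $\delta$, so that the following holds once $R$ exceeds a fixed polynomial in $L$. There is a time $t_0$ such that $\varrho(t_0)\ge\delta/2$ and $|G_j-g_j|\le\delta/100$ for $j=1,2,3$ and all $t\ge t_0$.*

**Lemma 4.** *Every sufficiently late time interval of length $70$ contains a unit interval on which $g_3\ge1/8$, and another on which $g_3\le-1/8$.*

Call these unit intervals *high* and *low*.

*The side street.* Whenever $c_S\ge L+1$, no commuter enters the side street, and commuters leave it for the grid at rate at least $\nu R^2x_S\ge x_S$. By (12), eventually $x_S\le q$ and $c_S\le\Lambda/100$ at all times.

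From then on, $\tilde G\ge1/10$ on high intervals and $\tilde G\le-1/10$ on low intervals. For large $L$ we have $2e^{-L/20}\le1/(2kL)$, so (14) gives:

- on the second half of a high interval, $s_3\ge0$, and hence $c_S\ge L+1$;
- on the second half of a low interval, $1+s_3\le1/(2kL)$.

Commuters enter the side street at rate at most $\nu L^3D\le L^3D/R$. They drain from it during the second half of each high interval. Thus, for all late $t$,
$$x_S(t+70)\le e^{-1/2}x_S(t)+70L^3D/R ,$$
and so $\limsup x_S\le200L^3D/R$. Require $R>400kL^4D/q$. Then eventually $x_S\le q/(2kL)$. On the second half of each late low interval, the side street therefore carries total flow at most $q/(kL)$, and $c_S\le2$.

*The freeway empties.* By (7),
$$\dot x_F=\nu\big((L-3)x_G+[c_S-3]_+x_S-L^2[3-c_S]_+x_F\big).$$
At late times, the first two terms in parentheses sum to at most $DL+q\Lambda\le2DL$. Also $[3-c_S]_+\ge1$ for at least half a time unit in every interval of length $70$. Therefore
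$$x_F(t+70)\le e^{-\nu L^2/2}x_F(t)+140\nu DL .$$
Since $\nu L^2\le1$, we have $1-e^{-\nu L^2/2}\ge\nu L^2/4$. It follows that $\limsup x_F\le560D/L$.

For large $L$ we conclude that eventually $x_G\ge D/2$, so
$$C(z(t))\ge DL/2\ge(L/8)\,C^*.$$

Take $L=\Theta(M)$ with a sufficiently large constant. Together with (13), this proves (b) and (c). For the last claim in (c), start with $s_1=1$ and all commuters on the freeway. The autonomous demand is $O(1)$, which gives (a). Every requirement on $R$ is met by some $R=L^{O(1)}$, so the network has $O(\log M)$ roads. ∎

**Corollary 1.** *Fix $k>1$ and $\sigma\ge1$. Over networks in $\mathcal C_{k,\sigma}$ with at most $J$ roads, the worst ratio of long-run average delay under (3) to $C^*$ is $2^{\Theta(J)}$. Moreover, for any fixed factor, there is a network in $\mathcal C_{k,\sigma}$ on which the long-run delay can exceed the optimal cost of that multiple of the demand.*

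*Proof.* The first claim follows from Theorem 3 and from Theorem 1 with $N\le2^J$. For the second, scaling a routing by $B\ge1$ multiplies its cost by at most $B^{\sigma+1}$. Apply Theorem 3 with $M>B^{\sigma+1}$. ∎

Thus the bicriteria bound of [1] does not extend to the Smith dynamic either.

### D. The Best-Response Dynamic

*Proof of Theorem 4.* We first produce recurring delay of order $k^p$. We then add routes that lower the optimum to order $k^{-\sigma}$ without changing the trajectory.

*The network.* Put
$$\tau=\ln k,\qquad a=\frac{k-1}{k+1},\qquad D=k^p,\qquad B=2+3^\sigma .$$
Use the oscillator with $n=q=1$, $\Lambda=2B$ and all multiplicities equal to one. Each segment is a single affine road with delay $1+8\Lambda(x+wy)$, where $w\in[1,2]$, so (8) is exact. The side street has delay
$$c_S=1/D+(y+x/k)^\sigma .$$
Human-driven commuters with demand $D$ choose between the side street and a freeway with delay $B/D$. At every routing, $c_S<B$.

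*A periodic orbit.* For $0\le t\le\tau$, let
$$(s_1,s_2)(t)=(1-e^{-t})(1,1)+e^{-t}\frac{2a}{1+a^2}(a,-1).$$
Since $e^{-\tau}=(1-a)/(1+a)$, substitution gives
$$g_1=(1+a)(e^{-t}-e^{-\tau}),\qquad g_2=(1+a)(1-e^{-t}).$$
Both are positive on $(0,\tau)$, so $\dot s_j=\operatorname{sign}(g_j)-s_j$ there for $j=1,2$.

The vector $(g_1,g_2)$ moves from $(2a,0)$ to $(0,2a)$. The map $(s_1,s_2)\mapsto(g_1,g_2)$ is invertible and commutes with rotations. Successive quarter-turns of this arc therefore form an orbit of period $4\tau$ that obeys the same equation. Reading times modulo $4\tau$, we have $g_2<0$ on $(-2\tau,0)$ and $g_2\ge1/2$ on $[1,3]$.

Let population 3 and the commuters follow (4), with $G_3$ set equal to this function $g_2(t)$. Their differential inclusion has a global solution, because its right side is upper semicontinuous with nonempty compact convex values and linear growth [15].

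Set $v=\hat v(s)$. The local populations are then indifferent between their options. Moreover, $v+\dot v=\hat v(s+\dot s)$ has entries in $[-H,H]$, since $s+\dot s\in[-1,1]^3$. So the local populations also follow (4). By (11), we have a solution for the whole network.

*Recurring delay.* Consider any period after the first. On $(-2\tau,0)$, population 3 strictly prefers $(3,-)$, so its flow on the side street satisfies $y\le2/k$ on $[-\tau,0]$. Since $(D/k)^\sigma=1/D$, on $[-\tau,0]$ we have
$$c_S\le\frac1D+\Big(\frac{2+D}{k}\Big)^\sigma\le\frac{1+3^\sigma}{D}<\frac BD .$$
Commuters thus prefer the side street throughout that interval, and their flow on it reaches $x(0)\ge D/2$. As $\dot x\ge-x$, we get $x\ge e^{-3}D/2$ on $[0,3]$.

On $[1,3]$ we have $\Lambda g_2\ge B>c_S$, so population 3 prefers $(3,+)$. On $[2,3]$, therefore, $y\ge2(1-1/e)\ge1$ and $c_S\ge1$. Consequently,
$$C(z(t))\ge\tfrac12e^{-3}k^p\quad\text{for one time unit in every period of length }4\ln k. \tag{15}$$

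*Lowering the optimum.* This step adapts Example 1 of [1]. For each of the 25 populations, let $d$ be its demand and let $\lambda>0$ bound the delay of its shortest option at all routings. We may take $\lambda=B/D$ for the commuters. For the others, both $d$ and $\lambda$ are $O_\sigma(1)$. Hence $\sum d\lambda=O_\sigma(1)$.

For each population, add a *human corridor* and an *autonomous corridor*, each with two roads. Their road delays are, respectively,
$$\lambda\Big(k^{-\sigma}+\Big(\frac{x/k+y}{d}\Big)^\sigma\Big)\qquad\text{and}\qquad\lambda\Big(k^{-\sigma}+\Big(\frac{x+y/k}{d}\Big)^\sigma\Big).$$
The population receives the corridor of its own type as a new option. For each of the four roads, add a *blocking* population with demand $d$ and the type opposite to that of the road's corridor. Its options are that single road and the entire corridor of its own type. All new ramps have zero delay.

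Place every blocking population on its single road. Each new road then has delay $\lambda(1+k^{-\sigma})$, and each new corridor has twice that delay. No population prefers a new corridor, so our trajectory still solves (4), and (15) still holds.

If instead everyone takes the new corridor of their own type, each such corridor carries at most $3d$ units, all of that type. Therefore
$$C^*\le\sum 10(1+3^\sigma)\,d\lambda\,k^{-\sigma}=O_\sigma(k^{-\sigma}).$$
Combining this with (15) proves both inequalities. ∎

## VI. CONCLUSION

The equilibrium guarantees of [1] cannot be extended to the Smith or best-response dynamics. Under the Smith dynamic, any departure from a common linear load permits unbounded long-run inefficiency, even when all equilibria are nearly optimal. Under the best-response dynamic the inefficiency is bounded, but its exponent in $k$ rises from $\sigma$ to $\sigma+\sigma/(\sigma+1)$.

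These are worst-case results, with some limitations. Our networks have several origin-destination pairs with different vehicle compositions. Theorem 3 uses constant-delay roads and many parallel paths, although Theorem 1 shows that many paths are unavoidable. Theorem 4 concerns large $k$, uses headway ratios on both sides of one, and exhibits a single trajectory. For time averages under the best-response dynamic, a gap of order $\log k$ remains.

## REFERENCES

[1] D. A. Lazar, S. Coogan and R. Pedarsani, "Routing for traffic networks with mixed autonomy," arXiv:1809.01283, 2018 (whose numbering we use); *IEEE Trans. Automatic Control*, 66(6), 2021.

[2] M. J. Smith, "The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov," *Transportation Science*, 18(3), 1984.

[3] I. Gilboa and A. Matsui, "Social stability and equilibrium," *Econometrica*, 59(3), 1991.

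[4] W. H. Sandholm, "Potential games with continuous player sets," *J. Economic Theory*, 97(1), 2001.

[5] J. Hofbauer and W. H. Sandholm, "Survival of dominated strategies under evolutionary dynamics," *Theoretical Economics*, 6(3), 2011.

[6] A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games and Economic Behavior*, 11(2), 1995.

[7] T. Iryo and D. Watling, "Properties of equilibria in transport problems with complex interactions between users," *Transportation Research Part B*, 126, 2019.

[8] L. Cianfanelli, G. Como and T. Toso, "Stability and bifurcations in transportation networks with heterogeneous users," arXiv:2209.06539, 2022.

[9] M. Goemans, V. Mirrokni and A. Vetta, "Sink equilibria and convergence," *Proc. FOCS*, 2005.

[10] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, 62(5), 2015.

[11] T. Chotibut, F. Falniowski, M. Misiurewicz and G. Piliouras, "The route to chaos in routing games: When is price of anarchy too optimistic?" arXiv:1906.02486, 2019.

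[12] G. Piliouras, I. Gemp, S. Liu and L. Marris, "Paradoxes of game theoretic equilibria and price of anarchy," arXiv:2607.11752, 2026.

[13] D. A. Lazar and R. Pedarsani, "The role of differentiation in tolling of traffic networks with mixed autonomy," arXiv:2103.13553, 2021.

[14] N. Mehr and R. Horowitz, "How will the presence of autonomous vehicles affect the equilibrium state of traffic networks?" arXiv:1901.05168, 2019.

[15] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984, Ch. 2.

## VII. APPENDIX

### A. Proof of Lemma 1

Drop the road index. Let $w=u/f$ and $\kappa=\max(r,1/r)\le k$. Then
$$\ell=f\big(1+(\kappa-1)\pi(w)\big),$$
where $\pi(w)=w$ in model 1. In model 2, $\pi(w)=2w-w^2$ if $r\le1$, and $\pi(w)=w^2$ if $r>1$. In each case,
$$0\le w\pi'(w)\le2\pi(w),\qquad\pi(w)\le2w .$$

The function $S$ is smooth away from the origin and homogeneous of degree $\sigma+1\ge2$. It is therefore continuously differentiable at the origin as well.

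The derivative of $\ell$ with respect to $u$ is $\ell/f+(\kappa-1)(1-w)\pi'(w)$. Its derivative with respect to the other type's flow is at most $\ell/f$. Multiplied by $u$, either derivative is at most $w\ell+2(1-w)\ell\le2\ell$. So each partial derivative of $S$ is at most
$$(\sigma+1)f^\sigma+\ell^\sigma+2\sigma\ell^\sigma\le3(\sigma+1)\ell^\sigma .$$

Finally, $\ell\le f+2ku$, so either $\ell\le2f$ or $\ell\le4ku$. Thus
$$\ell^{\sigma+1}\le\max\big(2^{\sigma+1}f^{\sigma+1},\,4ku\ell^\sigma\big)\le2^{\sigma+1}kS.\qquad∎$$

### B. Proof of Lemma 2

We first find loads $\ell_\pm$ from $\mathcal T$ and points $\omega_\pm=(1-\alpha_\pm,\alpha_\pm)$ at which $\partial_x\ell_\pm>0$ and the ratios $\theta_\pm=\partial_y\ell_\pm/\partial_x\ell_\pm$ satisfy $0<\theta_-<\theta_+$.

If all loads in $\mathcal T$ are linear, take two with different headway ratios. Otherwise, $\mathcal T$ contains model 2 with some $r\ne1$. At $(1-\alpha,\alpha)$, that load has
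$$\frac{\partial_y\ell}{\partial_x\ell}=1-\frac{2(1-r)\alpha}{1+(1-r)\alpha^2},$$
so we may use $\alpha=0$ and a small positive $\alpha$.

Choose $n$ with $n\theta_+/(n+1)\ge\theta_-$, and set $q=(n+1)/\theta_+$. For each $w\in[n,n+1]$, we can write $w/q=\lambda_+\theta_++\lambda_-\theta_-$ with $\lambda_\pm\ge0$ and $\lambda_++\lambda_-=1$.

Let $\psi_\pm=\ell_\pm^\sigma/\partial_x(\ell_\pm^\sigma)(\omega_\pm)$. Build the segment from two roads in series, with delay functions
$$1+\lambda_\pm(m+1)\Lambda W^{1-\sigma}\psi_\pm .$$
Let single-path populations place flow $W\omega_\pm$ on the respective roads. By homogeneity and Taylor's theorem,
$$W^{1-\sigma}\psi_\pm\big(W\omega_\pm+(x,y)\big)=W\psi_\pm(\omega_\pm)+x+\theta_\pm y+O(1/W),$$
uniformly for $0\le x\le2mH$ and $0\le y\le2q$. This range covers every routing of the oscillator. Taking $W$ large in terms of $\mathcal T$, $\sigma$ and $\eta$ proves the lemma. ∎

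### C. Proof of Lemma 3

In this proof, $K_1$, $K_2$ and the constants in $O(\cdot)$ depend only on $n$.

Let $\varepsilon=v-\hat v(s)$. Then $\Delta=\Gamma\varepsilon$, where $\Gamma$ is block diagonal with one block $I+\mathbf 1\mathbf 1^T$ per pool. Put $E=\frac12\varepsilon^T\Gamma\varepsilon$, so that $\frac12\|\varepsilon\|^2\le E=O(1)$.

In units of $(m+1)\Lambda$, local population $e$ sees an actual delay difference $\tilde\Delta_e$ with $|\tilde\Delta_e-\Delta_e|\le2\eta$. Let $\mu_e$ be its flow on the slower option. Thus $\mu_e=H+v_e$ if $\tilde\Delta_e>0$, and $\mu_e=H-v_e$ otherwise. By (7), in rescaled time,
$$\dot v_e=-(m+1)R\,\mu_e\tilde\Delta_e .$$
Writing $Z=\sum_e\mu_e\tilde\Delta_e^2$, we obtain
$$\langle\Delta,\dot v\rangle\le-(m+1)R\,\big(Z-O(\eta)\big).$$

Since $|\hat v_e|\le H$, we have $\tilde\Delta_e\varepsilon_e\le\mu_e|\tilde\Delta_e|$. By the Cauchy–Schwarz inequality,
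$$2E=\langle\Delta,\varepsilon\rangle\le\sum_e\mu_e|\tilde\Delta_e|+O(\eta)\le\sqrt{6mHZ}+O(\eta).$$
Combining the last two displays gives
$$\dot E\le-(m+1)R\,\big(E^2/K_1-K_2\eta\big)+U,$$
where $U$ is any upper bound on $|\langle\Delta,\hat v(\dot s)\rangle|$.

By (14), $\dot s_1$ and $\dot s_2$ are $O(1)$. Also $|\dot s_3|$ is bounded by a polynomial in $L$, because $c_S\le1+(kL(D+2q)/q)^\sigma$. So $U$ can be taken polynomial in $L$ and independent of $R$.

By (11), $|G_j-g_j|=O(\sqrt E+\eta)$. Choose $E_0>0$ and then $\eta$, in terms of $n$ and $\delta$, so that:

- $E\le E_0$ implies $|G_j-g_j|\le\delta/100$ for all $j$;
- $K_2\eta\le E_0^2/(4K_1)$.

If $R\ge4K_1U/E_0^2$, then $\dot E\le-RE_0^2/(2K_1)$ whenever $E\ge E_0$. Hence $E\le E_0$ at all times after some $t_0=O(1/(RE_0^2))$. For $R$ sufficiently large in terms of $n$ and $\delta$, the point $(s_1,s_2)$ moves by at most $\delta/2$ before time $t_0$. ∎

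### D. Proof of Lemma 4

Suppose that $t\ge t_0$ and $\varrho\ge\delta/2$. By (14) and Lemma 3,
$$\dot s_j=g_j-s_j|g_j|+\epsilon_j\quad(j=1,2),\qquad\|\epsilon\|\le\frac{\sqrt2\,\delta}{50}\le\frac{\varrho}{16}.$$
With $a=1/2$, we have
$$s_1g_1+s_2g_2=\frac{\varrho^2}{2},\qquad s_1g_2-s_2g_1=\varrho^2,\qquad|g_j|\le\min\Big(\frac32,\frac{\sqrt5}{2}\varrho\Big).$$
For $\delta/2\le\varrho\le1/4$, it follows that
$$\dot\varrho\ge\varrho\Big(\frac12-\frac{\sqrt5}{8}-\frac1{16}\Big)\ge\frac\varrho8 .$$
So $\varrho\ge1/4$ at all sufficiently late times.

Let $\gamma$ be the polar angle of $(s_1,s_2)$. Then
$$\varrho^2\dot\gamma=\varrho^2+s_1s_2\big(|g_1|-|g_2|\big)+s_1\epsilon_2-s_2\epsilon_1 .$$
Since $|s_1s_2|\le\varrho^2/2$, we get $|\dot\gamma-1|\le3/4+1/16$. In particular, $1/8\le\dot\gamma\le2$.

For a fixed angle $\gamma_0$, we have $g_3=\frac{\sqrt5}{2}\varrho\cos(\gamma-\gamma_0)$. When $\varrho\ge1/4$, this is at least $1/8$ on an arc of angles of length $2\pi/3$, and at most $-1/8$ on the opposite arc. In $70$ time units the angle advances by at least $70/8>2\pi+2\pi/3$, so it crosses each arc completely. Each crossing takes at least $\pi/3>1$ time units. ∎
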